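\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\clip}{\operatorname{clip}}

\title{\LARGE \bf An Elementary Almost Sure Convergence Analysis of\\ Private Stochastic Gradient Methods, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) clips each stochastic gradient and adds Gaussian noise. Mukherjee and Liu stated almost sure best-iterate rates and last-iterate convergence for DP-SGD and its heavy-ball and Nesterov variants under a directional invariance assumption. We show that these statements are false as printed: they fail with probability one on a scalar least-squares problem. We give one short proof of all their conclusions, for all three methods, under corrected hypotheses. The proof uses no martingale convergence theorem and no energy function. A telescoping sum gives the rates. It also shows that, after momentum is removed, the path has finite length over the times when the gradient is large, and this gives last-iterate convergence. The argument covers the bounded-noise theorems in a later paper of the same authors and extends them to the smallest possible clipping threshold. It also proves the original statements under the original assumptions when clipping is replaced by normalization.
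\end{abstract}

\section{Introduction}

Differential privacy \cite{dwork} limits what a trained model can reveal about one training record. DP-SGD \cite{abadi} obtains it by clipping stochastic gradients at a threshold $q$ and perturbing them. Every training run spends privacy budget, so it is natural to ask for guarantees that hold along a single run.

For stochastic gradient methods without clipping, almost sure convergence of the gradient is proved in \cite{bertsekas}. A shorter argument appears in \cite{orabona}, an abstract version in \cite{li}, and momentum methods are treated in \cite{liuyuan}. These proofs control the accumulated noise by martingale arguments. Clipping adds a bias, and the examples of \cite{chen,koloskova} show that this bias can prevent convergence to a stationary point.

The work of Mukherjee and Liu \cite{source} states that a directional invariance assumption restores convergence, with best-iterate rates (Theorems 1--3 there) and a last-iterate result (Theorem 4). Its proofs combine the Robbins--Siegmund theorem \cite{robbins}, energy functions, a sequence lemma from \cite{liuyuan}, convergence of $L^2$-bounded martingales, and an oscillation lemma from \cite{orabona}. A later paper by the same authors \cite{sequel}, which is the closest work to ours, assumes instead that the gradient noise is bounded by some $\sigma_g<q$. It again derives the rates from the Robbins--Siegmund theorem, an energy function and the sequence lemma, and then treats the last iterate.

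The theorems of \cite{source} cannot be proved as printed, because Theorem~\ref{thm:counter} below is a counterexample to all four. The error lies in an alignment inequality, Proposition 2 of \cite{source}, which is the only place where directional invariance is used. We prove every conclusion of the four theorems (Corollary~\ref{cor:main}) after any one of three repairs:
\begin{itemize}
\item take that inequality as the hypothesis;
\item assume bounded noise with $\sigma_g<q$, as in \cite{sequel};
\item keep the assumptions of \cite{source}, and normalize the gradients instead of clipping them.
\end{itemize}
The restriction $q\ge1$ in the last-iterate theorem of \cite{source} is not needed, nor are monotone step sizes. The rates and the last-iterate convergence of \cite{sequel} also hold when $\sigma_g=q$, and can fail for every $\sigma_g>q$.

Our proof uses only the tower property, the Cauchy--Schwarz inequality, and the fact that a nonnegative series with summable expectations is almost surely finite. The main simplification concerns the last iterate. We need no cancellation in the noise, because the step lengths themselves are summable over the times when the gradient is large. The update is therefore never split into gradient, bias and noise.

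Several ingredients are borrowed. The change of variables that removes momentum is standard \cite{yang,liuyuan} and is used in \cite{source,sequel}. Telescoping the expected alignment is also standard; see \cite[Theorem 1]{chen}. Bounding the distance to the next iterate with a small gradient is a device from trust-region analysis \cite[Theorem 6.4.6]{conn}, with stochastic versions in \cite{bandeira,li}.

\section{Preliminaries and Assumptions}

\textbf{Problem statement:} The task is to minimize $f:\Rb^d\to\Rb$ from stochastic gradients $\gv_t=\nabla f(\xv_t;\xi_t)$, $t\ge1$. Let $\Fc_t$ be the history before step $t$, write $\Eb_t=\Eb[\,\cdot\mid\Fc_t]$, and suppose that $\Eb_t\gv_t=\nabla f(\xv_t)$. The initial points and the step sizes $\alpha_t>0$ are deterministic. Throughout the paper,
\begin{equation}\label{eq:steps}
A_t:=\sum_{i=1}^{t-1}\alpha_i\to\infty,\qquad \sum_{t=1}^\infty\alpha_t^2<\infty.
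\end{equation}
This includes the choice $\alpha_t=\Theta(t^{\theta-1})$, $0<\theta<\frac12$, used for the rates in \cite{source,sequel}, for which $A_t=\Theta(t^\theta)$.

\begin{definition}[Private Gradient \cite{abadi}]
For $q>0$, let $\clip_q(\gv)=q\gv/\max(q,\|\gv\|)$ and
\begin{equation}\label{eq:dp}
\gv_t^{DP}=\clip_q(\gv_t)+q\zeta_t,
\end{equation}
where $\zeta_t\sim\mathcal N(0,\sigma_{DP}^2I)$ is independent of $(\Fc_t,\xi_t)$.
\end{definition}

The first summand has norm at most $q$, and the second is centered and independent of it. Hence
\begin{equation}\label{eq:moment}
\Eb_t\|\gv_t^{DP}\|^2\le Q^2:=q^2(1+d\sigma_{DP}^2).
\end{equation}

\begin{definition}[The Three Methods]
Let $\beta\in[0,1)$. The heavy-ball method (DP-SHB) is
\begin{equation}
\xv_{t+1}=\xv_t-\alpha_t\gv_t^{DP}+\beta(\xv_t-\xv_{t-1}),
\end{equation}
and DP-SGD is the case $\beta=0$. Nesterov's method (DP-NAG) is
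\begin{equation}\label{eq:nag}
\begin{split}
\yv_{t+1}&=\xv_t-\alpha_t\gv_t^{DP},\\
\xv_{t+1}&=\yv_{t+1}+\beta(\yv_{t+1}-\yv_t).
\end{split}
\end{equation}
\end{definition}

\begin{remark}
The display defining DP-NAG in \cite{source} is misprinted. We use the standard form, which appears in \cite{sequel} and yields the recursion analyzed in \cite{source}.
\end{remark}

\begin{definition}[Stationarity Measures]
The gradient norm and the expected alignment are
\begin{equation}
b_t=\|\nabla f(\xv_t)\|,\qquad P_t=\langle\nabla f(\xv_t),\Eb_t\gv_t^{DP}\rangle.
\end{equation}
Given $D>0$ and the clipping probability $\eta_t=\Pb(\|\gv_t\|>q\mid\Fc_t)$, the measure used in \cite{source} is
\begin{equation}\label{eq:phi}
\Phi_t=(1-\eta_t)b_t^2+\eta_tDq\,b_t.
\end{equation}
The measure used in \cite{sequel} is $\Psi(b_t)$, where $\Psi(r)=\min(r^2,qr)$.
\end{definition}

The first three assumptions below are those of \cite{source}, and the fourth is that of \cite{sequel}. Each result says which ones it uses.

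\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:convex}
The function $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

Strong convexity gives the standard bound
\begin{equation}\label{eq:pl}
2\mu(f(\xv_t)-f^*)\le b_t^2.
\end{equation}
In this case, $\Phi_t^\mu$ denotes \eqref{eq:phi} with $b_t$ replaced by $\sqrt{2\mu(f(\xv_t)-f^*)}$, so that $0\le\Phi_t^\mu\le\Phi_t$.

\begin{assumption}[Directional Invariance]\label{as:direction}
For some $D>0$ and all $t$, with the convention $0/0=0$,
\[
\Eb_t\big\langle\nabla f(\xv_t),\gv_t/\|\gv_t\|\big\rangle\ge Db_t.
\]
\end{assumption}

\begin{assumption}[Bounded Noise]\label{as:noise}
For some $\sigma_g\ge0$ and all $t$, $\|\gv_t-\nabla f(\xv_t)\|\le\sigma_g$ almost surely.
\end{assumption}

Our analysis passes through the following condition, which is of the pseudogradient type introduced in \cite{polyak}. Proposition~\ref{prop:align} verifies it for each repair.

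\begin{assumption}[Alignment]\label{as:align}
For some $\kappa>0$ and all $t$, $P_t\ge\kappa\Psi(b_t)$ almost surely.
\end{assumption}

\section{Background and Elementary Lemmas}

The first lemma turns summability into a rate. It is a form of \cite[Lemma 2]{liuyuan} without monotone step sizes, and follows from the classical device of splitting off a tail.

\begin{lemma}\label{lem:min}
If $X_t\ge0$ and $\sum_t\alpha_tX_t<\infty$, then $m_t:=\min_{i\le t}X_i=o(1/A_t)$.
\end{lemma}

\begin{proof}
For $N\le t$, we have $m_tA_t\le m_tA_N+\sum_{i\ge N}\alpha_iX_i$. Taking $N=1$ shows that $m_t\to0$. Now let $t\to\infty$ and then $N\to\infty$.
\end{proof}

The second lemma lets us treat the three methods together. Put $\vv_t=\xv_t-\xv_{t-1}$ for DP-SHB and $\vv_t=\xv_t-\yv_t$ for DP-NAG, and define
\begin{align*}
\zv_t&=\xv_t+\tfrac{\beta}{1-\beta}\vv_t, & a_t&=\tfrac{\alpha_t}{1-\beta},\\
e_t&=\|\zv_t-\xv_t\|, & s_t&=a_t\|\gv_t^{DP}\|.
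\end{align*}
For DP-SGD, $\zv_t=\xv_t$ and $e_t=0$.

\begin{lemma}\label{lem:momentum}
For each of the three methods,
\begin{equation}
\zv_{t+1}=\zv_t-a_t\gv_t^{DP},\qquad \Eb\sum_t(s_t^2+e_t^2)<\infty.
\end{equation}
In particular, $s_t\to0$ and $e_t\to0$ almost surely.
\end{lemma}

\begin{proof}
For DP-SHB,
\[
\vv_{t+1}=\beta\vv_t-\alpha_t\gv_t^{DP},\qquad \xv_{t+1}-\xv_t=\vv_{t+1}.
\]
For DP-NAG,
\[
\vv_{t+1}=\beta(\vv_t-\alpha_t\gv_t^{DP}),\quad \xv_{t+1}-\xv_t=\vv_{t+1}-\alpha_t\gv_t^{DP}.
\]
Substitution gives the recursion for $\zv_t$. In both cases $\|\vv_{t+1}\|\le\beta\|\vv_t\|+(1-\beta)s_t$, so convexity of the square gives
\[
\|\vv_{t+1}\|^2\le\beta\|\vv_t\|^2+(1-\beta)s_t^2.
\]
Summing over $t\le T$ and rearranging,
\[
\sum_{t\le T}\|\vv_t\|^2\le\frac{\|\vv_1\|^2}{1-\beta}+\sum_{t\le T}s_t^2.
\]
Finally, $\Eb\sum_ts_t^2\le Q^2\sum_ta_t^2<\infty$ by \eqref{eq:steps} and \eqref{eq:moment}, and $e_t$ is a constant multiple of $\|\vv_t\|$.
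\end{proof}

\begin{proposition}[Three Sufficient Conditions]\label{prop:align}
The bound \eqref{eq:moment} and Assumption~\ref{as:align} hold in each of the following settings.
\begin{itemize}
\item[(A)] The inequality $P_t\ge\Phi_t$ holds for some $D>0$ and all $t$.
\item[(B)] Assumption~\ref{as:noise} holds with $\sigma_g\le q$.
\item[(C)] Assumption~\ref{as:direction} holds, and $\clip_q(\gv_t)$ in \eqref{eq:dp} is replaced by $q\gv_t/\|\gv_t\|$.
\end{itemize}
\end{proposition}

\begin{proof}
In (A), $\Phi_t$ is a convex combination of $b_t^2$ and $Dqb_t$, so $\kappa=\min(1,D)$ works. In (C), the normalized gradient has norm at most $q$, so \eqref{eq:moment} is unchanged, and $P_t\ge Dqb_t\ge D\Psi(b_t)$.

In (B), write $b=b_t$ and $\clip_q(\gv_t)=(1-\lambda)\gv_t$. Since $\|\gv_t\|\le q+b$, we can take $0\le\lambda\le b/(q+b)$. Also $\langle\nabla f(\xv_t),\gv_t\rangle=b^2+W$, where $\Eb_tW=0$ and $|W|\le qb$. The positive part of $W$ therefore satisfies $\Eb_tW_+=\frac12\Eb_t|W|\le qb/2$, and
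\begin{align*}
P_t&=b^2-\Eb_t[\lambda(b^2+W)]\\
&\ge b^2-\frac{b}{q+b}\Big(b^2+\frac{qb}{2}\Big)
=\frac{qb^2}{2(q+b)}\ge\frac14\Psi(b).
\end{align*}
Thus $\kappa=\frac14$ works.
\end{proof}

\begin{remark}
Setting (A) takes as a hypothesis the inequality asserted in \cite[Proposition 2]{source}. It does follow from Assumption~\ref{as:direction} when $\eta_t\in\{0,1\}$, for example with full gradients. For (B), the constant obtained in \cite{sequel} is $1-\sigma_g/q$, which is better for small noise but vanishes at $\sigma_g=q$. Private training with normalization, as in (C), is studied in \cite{bu,yangdp}.
\end{remark}

\section{Almost Sure Convergence Rate Analysis}

Theorems~\ref{thm:rate} and~\ref{thm:last} use only three properties of $\gv_t^{DP}$: it is $\Fc_{t+1}$-measurable, it satisfies \eqref{eq:moment}, and it satisfies Assumption~\ref{as:align}. They use neither the formula \eqref{eq:dp} nor the unbiasedness of $\gv_t$.

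\begin{theorem}[Best Iterate]\label{thm:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:align} hold. For DP-SGD, DP-SHB and DP-NAG,
\begin{equation}\label{eq:sum}
\Eb\sum_t\alpha_tP_t<\infty.
\end{equation}
Almost surely, $\min_{i\le t}P_i$ and $\min_{i\le t}b_i^2$ are $o(1/A_t)$. If Assumption~\ref{as:convex} also holds, so is $\min_{i\le t}(f(\xv_i)-f^*)$.
\end{theorem}

\begin{proof}
The segment from $\zv_t$ to $\zv_{t+1}$ has length $s_t$ and lies within distance $e_t+s_t$ of $\xv_t$. By the mean value theorem,
\begin{equation}\label{eq:descent}
f(\zv_{t+1})\le f(\zv_t)-a_t\langle\nabla f(\xv_t),\gv_t^{DP}\rangle+R_t,
\end{equation}
where $R_t=L(e_t+s_t)s_t\le2L(e_t^2+s_t^2)$. The inner product is integrable, because \eqref{eq:moment} makes $\gv_t^{DP}$, $\xv_t$ and hence $\nabla f(\xv_t)$ square integrable. Its expectation is $\Eb P_t$. Summing \eqref{eq:descent}, using $f\ge f^*$ and taking expectations gives
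\[
\sum_{t\le T}a_t\Eb P_t\le f(\zv_1)-f^*+\Eb\sum_{t=1}^\infty R_t.
\]
The right side is finite by Lemma~\ref{lem:momentum}. Since $P_t\ge0$, this proves \eqref{eq:sum}.

\textbf{Non-Convex Case.} The series in \eqref{eq:sum} is almost surely finite, so Lemma~\ref{lem:min} gives
\[
\kappa\Psi\big(\min_{i\le t}b_i\big)\le\min_{i\le t}P_i=o(1/A_t).
\]
In particular, $\min_{i\le t}b_i$ is eventually at most $q$, where $\Psi(r)=r^2$.

\textbf{Strongly Convex Case.} Apply \eqref{eq:pl}.
\end{proof}

\section{Last-iterate Convergence Analysis}

By \eqref{eq:sum}, the step sizes used while $b_t>\varepsilon$ have a finite expected sum. By \eqref{eq:moment}, so do the corresponding step lengths. A late iterate is therefore close to an iterate whose gradient has norm at most $\varepsilon$.

\begin{theorem}[Last Iterate]\label{thm:last}
Let Assumptions~\ref{as:smooth} and~\ref{as:align} hold. For DP-SGD, DP-SHB and DP-NAG, $\nabla f(\xv_t)\to0$ almost surely.
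\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and let $I_t$ be the indicator of $\{b_t>\varepsilon\}$. It is $\Fc_t$-measurable, and $\kappa\Psi(\varepsilon)I_t\le P_t$. Since $\Eb_ts_t\le Qa_t$, \eqref{eq:sum} gives
\begin{equation}\label{eq:length}
\Eb\sum_tI_t(a_t+s_t)\le\frac{1+Q}{\kappa\Psi(\varepsilon)}\,\Eb\sum_ta_tP_t<\infty.
\end{equation}
Almost every path thus satisfies $\sum_tI_t(a_t+s_t)<\infty$ and $e_t\to0$. Fix such a path. Because $\sum_ta_t=\infty$, for each $t$ there is a first index $\tau\ge t$ with $b_\tau\le\varepsilon$. We have $I_i=1$ for $t\le i<\tau$, so
\[
b_t\le b_\tau+L\|\xv_t-\xv_\tau\|
\le\varepsilon+L\Big(e_t+e_\tau+\sum_{i\ge t}I_is_i\Big).
\]
The expression in parentheses tends to zero as $t\to\infty$. Hence $\limsup_tb_t\le\varepsilon$ almost surely. Take $\varepsilon=1,\frac12,\frac13,\dots$ to finish.
\end{proof}

For DP-NAG we also get $\nabla f(\yv_t)\to0$, since $\|\yv_{t+1}-\xv_t\|\le s_t\to0$. We can now read off the conclusions of Theorems 1--4 of \cite{source} in their original form.

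\begin{corollary}[Corrected Form of the Theorems of \cite{source}]\label{cor:main}
Let Assumption~\ref{as:smooth} hold. Consider setting (A), setting (C), or setting (B) with $\sigma_g<q$ and any $D>0$. For each of the three methods, almost surely,
\begin{equation}
\min_{1\le i\le t}\Phi_i=o\Big(\big(\sum_{i=1}^{t-1}\alpha_i\big)^{-1}\Big),\qquad\nabla f(\xv_t)\to0.
\end{equation}
If Assumption~\ref{as:convex} also holds, then $\min_{i\le t}\Phi_i^\mu$ has the same rate and $f(\xv_t)\to f^*$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:align} and Theorem~\ref{thm:last} give $b_t\to0$. It follows that $\Phi_t\le P_t$ for all large $t$. In (A), this is assumed. In (B), once $b_t\le q-\sigma_g$ nothing is clipped, and $\Phi_t=b_t^2=P_t$. In (C), once $b_t\le Dq$ we have $\Phi_t\le Dqb_t\le P_t$. Thus $\sum_t\alpha_t\Phi_t<\infty$ almost surely by \eqref{eq:sum}, and Lemma~\ref{lem:min} applies. The strongly convex statements follow from $\Phi_t^\mu\le\Phi_t$ and \eqref{eq:pl}.
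\end{proof}

\begin{remark}
Theorem 1 of \cite{sequel} also asserts, for DP-SGD, that $f(\xv_t)$ converges without convexity. This additional statement follows for all three methods from Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit. By \eqref{eq:descent}, $f(\zv_t)-f^*+\Eb_t\sum_{i\ge t}R_i$ is such a process, and so is its last term. Hence $f(\zv_t)$ converges, while $|f(\xv_t)-f(\zv_t)|\le(b_t+Le_t)e_t\to0$. No other result here depends on this remark.
\end{remark}

\section{Non-convergence under Directional Invariance}

We now show that a repair is necessary. Like the examples in \cite{chen,koloskova}, ours uses skewed noise. An added atom at zero enforces directional invariance. To identify the limit, we view the mean clipped gradient as the gradient of a different loss, an idea found in \cite{song}.

\begin{theorem}[Counterexample]\label{thm:counter}
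Let $\sigma_g>q>0$ and $\sigma_{DP}>0$. There is an unbiased gradient oracle for $f(x)=x^2/2$ on $\Rb$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:noise} and has the following property. For each of the three methods with the clipped gradient \eqref{eq:dp}, any $x_1\ne0$, and any step sizes satisfying \eqref{eq:steps}, almost surely
\begin{equation}
f'(x_t)=x_t\to\bar x:=\frac{q(\sigma_g-q)}{q+2\sigma_g}>0
\end{equation}
and $\inf_t\Phi_t=\inf_t\Phi_t^\mu>0$.
\end{theorem}

\begin{proof}
Put $p=q/(2q+2\sigma_g)<\frac14$. Let $g_t=x_t+\xi_t$, where the $\xi_t$ are independent copies of
\[
\xi=\begin{cases}
0&\text{with probability }\frac12,\\
-q&\text{with probability }\frac12-p,\\
\sigma_g&\text{with probability }p.
\end{cases}
\]

\textbf{The Assumptions.} The oracle is unbiased because $(\frac12-p)q=p\sigma_g$. Assumptions~\ref{as:smooth} and~\ref{as:convex} hold with $L=\mu=1$, and Assumption~\ref{as:noise} holds because $|\xi|\le\sigma_g$. If $x>0$, then $x+\xi>0$ with probability at least $\frac12+p$. If $x<0$, then $x+\xi<0$ with probability at least $1-p\ge\frac12+p$. So Assumption~\ref{as:direction} holds with $D=2p$.

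\textbf{The Last Iterate.} The function $h(x)=\Eb\clip_q(x+\xi)$ is nondecreasing and $1$-Lipschitz. For $0\le x\le q$,
\[
h(x)=\tfrac12x+(\tfrac12-p)(x-q)+pq=(1-p)(x-\bar x),
\]
and $0<\bar x<q$. Hence $F(x)=\int_{\bar x}^xh(u)\,du$ is nonnegative and satisfies Assumption~\ref{as:smooth}. Since $\Eb_tg_t^{DP}=h(x_t)=F'(x_t)$, Assumption~\ref{as:align} holds for $F$ with $\kappa=1$. Theorem~\ref{thm:last}, applied to $F$, gives $h(x_t)\to0$ almost surely. As $h$ is nondecreasing, and strictly increasing near its zero $\bar x$, we obtain $x_t\to\bar x$.

\textbf{The Best Iterate.} The Gaussian term gives $x_t$ a density for each $t\ge2$, so almost surely no iterate equals zero. Together with $x_t\to\bar x>0$, this gives $\inf_t|x_t|>0$. Finally, $\Phi_t^\mu=\Phi_t\ge\min(x_t^2,Dq|x_t|)$.
\end{proof}

\begin{remark}
For $q=1$ and $\sigma_g=2$, the example is least-squares estimation of the mean of the six numbers $0,0,0,1,1,-2$. Directional invariance holds with $D=\frac13$ and the mean is $0$, but the iterates converge to $\frac15$.
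\end{remark}

\begin{remark}
The proof of \cite[Proposition 2]{source} replaces $\Eb_t[\gv_t\mathbf 1_{\{\|\gv_t\|\le q\}}]$ by $(1-\eta_t)\Eb_t\gv_t$, and factors the clipped part in the same way. This is invalid because the clipping event depends on $\gv_t$. In our example, $P_t=x_th(x_t)<0<\Phi_t$ whenever $0<x_t<\bar x$.
\end{remark}

\section{Conclusion}

Directional invariance does not ensure that clipped private gradient methods approach stationary points, even for a strongly convex quadratic. When the mean update is aligned with the gradient, the conclusions stated in \cite{source} come from two estimates: the telescoping bound \eqref{eq:sum} and the length bound \eqref{eq:length}. The same proof serves DP-SGD, DP-SHB and DP-NAG.

If only a noise bound $\sigma_g$ is known, then $q\ge\sigma_g$ is exactly the condition that guarantees $\nabla f(\xv_t)\to0$. Smaller thresholds require more information about the noise, such as the symmetry studied in \cite{chen}. Finding further checkable conditions that imply Assumption~\ref{as:align} is a natural next step.

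\end{document}
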